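# Approximate multiplier rules independent of the subgradient for D.C. vector optimization problems on spaces with separable dual

Claude

*Autonomous unpublished manuscript*

**Abstract:** In the known necessary conditions for an ε-weak local quasi-efficient solution of a D.C. vector problem, the multiplier depends on a chosen subgradient of the subtracted maps. We ask whether one multiplier can serve for all subgradients. We prove that it can, at points arbitrarily close to the solution and with an arbitrarily small error in norm, provided that the data are continuous and the decision space is a Banach space with separable dual. The objective and the constraint may take values in arbitrary Banach spaces ordered by cones with nonempty interiors. Under a constraint qualification, a version of the condition is also sufficient. The rule fails on every separable Banach space containing $\ell_1$, on the James function space and on nonseparable $c_0(\Gamma)$. On $c_0$ it holds, although its Fréchet version fails. Among separable Banach lattices, it holds exactly on those with separable dual.

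**Keywords:** D.C. mappings; ε-weak quasi-efficient solutions; ε-regularized subdifferentials; Lagrange multipliers; Gâteaux differentiability.

## 1. Introduction

At a local minimizer of a difference $g-h$ of continuous convex functions, every subgradient of $h$ is a subgradient of $g$ (Hiriart-Urruty, 1989). With several objectives or constraints, a multiplier enters this condition, and it usually changes with the subgradient. This dependence is familiar in quasidifferentiable programming (Luderer, Rösiger and Würker, 1991). It is also present in the conditions for approximate solutions, in the sense of Loridan (1984), of D.C. vector problems (Guo and Li, 2014).

We consider the problem

$$(P):\quad\begin{cases}K_Y-\text{Min} & G(x)-H(x)\\ \text{subject to}: & x\in C\ \text{ and }\ G_1(x)-H_1(x)\in-K_Z.\end{cases}$$

Here $X$, $Y\neq\{0\}$ and $Z$ are real Banach spaces, and $C\subset X$ is closed and convex. The cones $K_Y$ and $K_Z$ are closed, convex and pointed, and have interior points. The maps $G,H:X\to Y$ and $G_1,H_1:X\to Z$ are continuous and convex with respect to these cones.

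Gadhi and Amrani Zerrifi (2025) proved two results on ε-weak local quasi-efficient solutions $\bar x$ of $(P)$. Their necessary condition provides, *for each* pair $(T,T_1)\in\partial_\varepsilon^rH(\bar x)\times\partial H_1(\bar x)$, a nonzero multiplier $(y^*,z^*)$ with

$$y^*\circ T+z^*\circ T_1\in\partial^r_{\langle y^*,2\varepsilon\rangle}(y^*\circ G+z^*\circ G_1+\delta_C)(\bar x).\tag{1}$$

Their sufficient condition, based on Dür (2003), requires *one* multiplier such that

$$\partial_\alpha(y^*\circ H+z^*\circ H_1)(\bar x)\subseteq\partial_\alpha\big(y^*\circ G+z^*\circ G_1+\langle y^*,\varepsilon\rangle\|\cdot-\bar x\|\big)(\bar x)\tag{2}$$

for all small $\alpha\ge0$. Is a condition with one multiplier also necessary? At $\bar x$ itself it is not, as Example 1 below shows. The question is whether it becomes necessary when the point may be moved slightly.

For finitely many objectives and constraints this is easy. By the theorem of Mazur (1933), all the scalarizations of $(H,H_1)$ are then Gâteaux differentiable on a common dense set. In finite dimensions, Gao (2000) obtained multipliers that do not depend on a chosen subgradient by using the Demyanov difference. When both the decision space and the image spaces are Asplund, fuzzy rules with an error small in norm are available (Fabian, 1989; Mordukhovich, 2006). However, typical spaces whose positive cone has interior points, such as $C[0,1]$ and $\ell_\infty$, are not Asplund. The closest work for such image spaces is that of Mordukhovich and Nghia (2013, 2014) on Lipschitz data defined on an Asplund space. In the general form of their fuzzy rules, the error is confined only to a weak* neighborhood of the origin.

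The difficulty with infinitely many criteria is that every point may be a kink of some scalarization. Mazur's theorem gives good points for a fixed multiplier, but the multiplier changes when the point moves. We remove the kinks one direction at a time, by averaging multipliers that belong to different nearby points. This gives, when $X^*$ is separable, a fuzzy form of (2) with $\alpha=0$ and an error small in norm, with no restriction on $Y$ and $Z$. We also show that small positive $\alpha$ cannot be allowed, and that neither separability nor the Asplund property of $X$ suffices alone. We know of no earlier result of this kind.

Section 2 fixes the notation and recalls the tools. Sections 3 and 4 contain the necessary and the sufficient conditions. Section 5 examines the assumption on $X$, and Section 6 concludes.

## 2. Preliminaries

We write $B(x,r)$ for an open ball of $X$, $\mathbb B^*$ for the closed unit ball of $X^*$, and $\delta_C$ for the indicator function of $C$. We put

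$$F:=G-H,\qquad F_1:=G_1-H_1,\qquad\Omega:=\{x\in C:F_1(x)\in-K_Z\}.$$

The problem without a cone constraint, which corresponds to $Z=\{0\}$, is denoted by $(P_1)$.

**Definition 1** *Let $\varepsilon\in K_Y$. A point $\bar x\in\Omega$ is an ε-weak local quasi-efficient solution of $(P)$ if*

$$F(x)-F(\bar x)+\varepsilon\|x-\bar x\|\notin-\operatorname{int}K_Y\tag{3}$$

*for all $x\in\Omega$ near $\bar x$. For $\varepsilon=0_Y$, it is called a weak local efficient solution.*

The ε-regularized subdifferential $\partial^r_\varepsilon H(u)$ consists of the continuous linear maps $T:X\to Y$ such that

$$H(x)-H(u)-T(x-u)+\varepsilon\|x-u\|\in K_Y,\quad\forall x\in X.$$

For $\varepsilon=0_Y$ it is denoted by $\partial H(u)$. For a scalar convex function $f$, we write $\partial_\alpha f$ for the usual $\alpha$-subdifferential and put $\partial_\rho^rf(u):=\partial(f+\rho\|\cdot-u\|)(u)$.

Let $f$ be convex and continuous. Then $\partial^r_\rho f(u)=\partial f(u)+\rho\mathbb B^*$. The set $\partial f(u)$ is nonempty, convex and weak* compact, and its support function is the directional derivative $f'(u;\cdot)$. It is a singleton $\{\nabla f(u)\}$ exactly when $f$ is Gâteaux differentiable at $u$; see Phelps (1993).

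Fix $e\in\operatorname{int}K_Y$ and $e_1\in\operatorname{int}K_Z$. With $K_Y^*$ and $K_Z^*$ denoting the positive dual cones, the set of normalized multipliers is

$$M:=\{(y^*,z^*)\in K_Y^*\times K_Z^*:\langle y^*,e\rangle+\langle z^*,e_1\rangle=1\}.$$

It is convex, bounded and weak* compact. Compactness in dual spaces always refers to the weak* topology. By separation,

$$(y,z)\in-(\operatorname{int}K_Y\times\operatorname{int}K_Z)\iff\max_{(y^*,z^*)\in M}\big(\langle y^*,y\rangle+\langle z^*,z\rangle\big)<0.\tag{4}$$

For $\mu=(y^*,z^*)\in M$, we set

$$g_\mu:=y^*\circ G+z^*\circ G_1,\qquad h_\mu:=y^*\circ H+z^*\circ H_1.$$

These convex functions are uniformly bounded near any given point. Hence, they have a common Lipschitz constant near that point.

We use two classical results.

**Proposition 1** (Fan, 1953) *Let $A$ be a nonempty compact convex subset of a Hausdorff topological vector space, and let $E$ be a nonempty convex set. If $f:A\times E\to\mathbb R$ is concave and upper semicontinuous in its first variable and convex in its second, then $\inf_E\max_Af=\max_A\inf_Ef$.*

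**Proposition 2** (Bessaga and Pełczyński, 1966) *If $X^*$ is separable, then every bounded closed convex subset of $X^*$ is the norm-closed convex hull of its extreme points.*

The next fact is a form of the characterization of extreme functionals due to Buck (1965).

**Proposition 3** *Let $A\subset X^*$ be compact and convex, with support function $p$, and let $a$ be an extreme point of $A$. For every $d\in X$ and $\kappa>0$, the set of $w\in X$ such that*

$$p(w\pm d)-\langle a,w\pm d\rangle<\kappa$$

*for both signs is nonempty and open.*

**Proof** Both expressions are nonnegative and continuous in $w$. By Proposition 1, the infimum of their sum equals

$$\max_{b,b'\in A}\ \inf_{w\in X}\big(\langle b+b'-2a,w\rangle+\langle b-b',d\rangle\big).$$

The inner infimum is $-\infty$ unless $b+b'=2a$, and this forces $b=b'=a$. The value is therefore $0$. ∎

The following example shows why the reference point must be allowed to move.

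**Example 1** *Let $X=C=\mathbb R$, $K_Y=\mathbb R^2_+$, $G(x)=(x,-x)$ and $H(x)=(|x|,|x|)$. One component of $F(x)$ always vanishes, so $\bar x=0$ is a weak efficient solution of $(P_1)$. Both $T=(1,1)$ and $T=(-1,-1)$ belong to $\partial H(0)$. For $\varepsilon=0_Y$, condition (1) forces $y_2^*=0$ in the first case and $y_1^*=0$ in the second.*

## 3. Necessary optimality conditions

Fix $\bar x\in\Omega$ and $\varepsilon\in K_Y$. For $x,u\in X$, $\mu=(y^*,z^*)\in M$ and $a\in X^*$, define

$$\ell(x;u,\mu,a):=g_\mu(x)-h_\mu(u)-\langle a,x-u\rangle+\langle y^*,\varepsilon\rangle\|x-\bar x\|-\langle y^*,F(\bar x)\rangle.$$

When $a\in\partial h_\mu(u)$, this is the convex Lagrangian obtained by linearizing the subtracted part at $u$. For $R,\eta>0$, put $C_R:=\{x\in C:\|x-\bar x\|\le R\}$. Let $D(R,\eta)$ be the set of points $u\in B(\bar x,R)$ for which there is $\mu\in M$ such that $h_\mu$ is Gâteaux differentiable at $u$ and

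$$\ell\big(x;u,\mu,\nabla h_\mu(u)\big)\ge-\eta,\quad\forall x\in C_R.\tag{5}$$

**Theorem 1** *Suppose that $X^*$ is separable and that $\bar x$ is an ε-weak local quasi-efficient solution of $(P)$. Then, for every sufficiently small $R>0$ and every $\eta>0$, the set $D(R,\eta)$ is dense in $B(\bar x,R)$.*

**Proof** There are four steps. The first two concern families of multipliers that serve a whole open set. The third refines such a family so that it is almost smooth in a given direction. The fourth passes to the limit.

A - **Admissible triples**

Take $R$ so small that (3) holds on $\Omega\cap C_R$ and that all the functions $h_\mu$ are $L$-Lipschitz on $U:=B(\bar x,R)$, where $L\ge1$. Their subgradients at points of $U$ belong to $L\mathbb B^*$. Put

$$m(u,\mu,a):=\inf_{x\in C_R}\ell(x;u,\mu,a).$$

For fixed $u$, this function is concave and weak* upper semicontinuous in $(\mu,a)$. For $u,u'\in U$ and $a,a'\in L\mathbb B^*$, we have

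$$|m(u,\mu,a)-m(u',\mu,a')|\le2L\|u-u'\|+2R\|a-a'\|.\tag{6}$$

Let $V\subset U$ be nonempty and open, let $N\subset M$ be compact and convex, and let $\sigma\ge0$. We call $(V,N,\sigma)$ *admissible* if for every $u\in V$ there are $\mu\in N$ and $a\in\partial h_\mu(u)$ with $m(u,\mu,a)\ge-\sigma$.

For fixed $u$, the set

$$\{(\mu,a):\mu\in N,\ a\in\partial h_\mu(u)\}\tag{7}$$

is cut out of $N\times L\mathbb B^*$ by weak* continuous affine inequalities, so it is compact and convex. The function $\ell$ is affine and continuous in $(\mu,a)$, and convex in $x$. By Proposition 1, admissibility therefore follows from the condition

$$\forall u\in V\ \ \forall x\in C_R\ \ \exists\mu\in N\ \ \exists a\in\partial h_\mu(u):\quad\ell(x;u,\mu,a)\ge-\sigma.\tag{8}$$

Every triple $(V,M,0)$ is admissible. Indeed, let $u\in V$ and $x\in C_R$. By (3), the pair

$$\big(F(x)-F(\bar x)+\varepsilon\|x-\bar x\|,\ F_1(x)\big)$$

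does not belong to $-(\operatorname{int}K_Y\times\operatorname{int}K_Z)$. By (4), some $\mu\in M$ is nonnegative on it. For any $a\in\partial h_\mu(u)$, we have $h_\mu(u)+\langle a,x-u\rangle\le h_\mu(x)$. Hence $\ell(x;u,\mu,a)\ge0$.

B - **From approximate to exact subgradients**

*Claim.* Let $B(u_0,2r)\subset U$, let $N\subset M$ be compact and convex, and let $\alpha\ge0$. Suppose that for every $v\in B(u_0,2r)$ there are $\mu\in N$ and $a\in\partial_\alpha h_\mu(v)\cap L\mathbb B^*$ with $m(v,\mu,a)\ge-\sigma$. Then

$$\big(B(u_0,r),\ N,\ \sigma+2Lr+2R\alpha/r\big)$$

is admissible.

Let $u\in B(u_0,r)$ and $x\in C_R$. Put $v:=u+\frac r{2R}(x-u)$, so that $\|v-u\|\le r$. Take the pair $(\mu,a)$ associated with $v$, and take any $b\in\partial h_\mu(u)$. Adding the two subgradient inequalities gives $\langle b-a,v-u\rangle\le\alpha$, that is,

$$\langle b-a,x-u\rangle\le2R\alpha/r.$$

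Using (6), we obtain

$$\ell(x;u,\mu,b)\ge m(u,\mu,a)-2R\alpha/r\ge-\sigma-2Lr-2R\alpha/r.$$

The claim follows from (8).

C - **Removing the kinks in one direction**

*Claim.* Let $(V,N,\sigma)$ be admissible, and let $d\in X$ and $\tau>0$. There are $s>0$ and an admissible triple $(V',N',\sigma+\tau)$ such that $\overline{V'}\subset V$, $\operatorname{diam}V'\le\tau$, $N'\subset N$ and

$$\Delta_\mu(u):=h_\mu(u+sd)+h_\mu(u-sd)-2h_\mu(u)\le\tau s,\quad\forall u\in V',\ \forall\mu\in N'.\tag{9}$$

To prove this, fix

$$\theta:=\frac{\tau}{24L},\qquad\beta:=\frac{\tau}{18R},\qquad\kappa:=\min\Big\{\frac\tau{12},\ \theta\beta\Big\}.$$

Since $X^*$ is separable, so is $X$. Fix countable norm-dense sets $W\subset X$ and $W^*\subset X^*$.

(i) *Classification of the points of $V$.* For each $u\in V$, choose $\mu_u\in N$ and $a_u\in\partial h_{\mu_u}(u)$ with $m(u,\mu_u,a_u)\ge-\sigma$. Write $h_u$ for $h_{\mu_u}$.

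By Proposition 2, there are extreme points $a_{u,1},\dots,a_{u,n}$ of $\partial h_u(u)$, positive rationals $\lambda_1,\dots,\lambda_n$ with sum $1$, and $b_1,\dots,b_n\in W^*$, such that

$$\Big\|a_u-\sum_i\lambda_ia_{u,i}\Big\|<\beta,\qquad\|a_{u,i}-b_i\|<\beta\quad(1\le i\le n).\tag{10}$$

Apply Proposition 3 with $p=h_u'(u;\cdot)$. It gives $w_1,\dots,w_n\in W$ and a rational $s_0>0$ such that, for $0<s\le s_0$ and all $i$,

$$h_u\big(u+s(w_i\pm d)\big)\le h_u(u)+s\langle a_{u,i},w_i\pm d\rangle+\kappa s.\tag{11}$$

Call $\big(n,(\lambda_i),(b_i),(w_i),s_0\big)$ the *type* of $u$. There are only countably many types. By Baire's theorem, the set $S$ of points of some fixed type is dense in a ball $B(u_0,r_0)\subset V$. We may assume that $r_0\le\tau/(9L)$.

Choose $s\in\,]0,s_0]$ so small that, with $r:=\theta s$,

$$2r+s\big(\max_i\|w_i\|+\|d\|+\kappa\big)<r_0.$$

All Lipschitz estimates below are then applied inside $B(u_0,r_0)$.

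(ii) *Averaging.* Let $v\in B(u_0,2r)$. By the density of $S$, there are $u_1,\dots,u_n\in S$ with

$$\|u_i+sw_i-v\|\le\kappa s/L.$$

From the point $u_i$ we take its multiplier and its $i$-th extreme subgradient, and we set

$$\mu:=\sum_i\lambda_i\mu_{u_i}\in N,\qquad a:=\sum_i\lambda_ia_{u_i,i}\in L\mathbb B^*.$$

Consider the convex functions

$$q_i(x):=h_{u_i}(x)-h_{u_i}(u_i)-\langle a_{u_i,i},x-u_i\rangle.$$

They are nonnegative on $X$ and $2L$-Lipschitz on $U$. By (11), we have $q_i(v\pm sd)\le3\kappa s$, and convexity gives $q_i(v)\le3\kappa s$. The function $\sum_i\lambda_iq_i$ differs from $h_\mu-\langle a,\cdot\rangle$ by a constant. Consequently,

$$a\in\partial_{3\kappa s}h_\mu(v),\qquad\Delta_\mu(v)\le6\kappa s.\tag{12}$$

(iii) *The value of $m$.* Put $b:=\sum_i\lambda_ib_i$ and $\bar a:=\sum_i\lambda_ia_{u_i}$. The points $u_i$ have the same type, so (10) gives $\|a-b\|<\beta$ and $\|a_{u_i}-b\|<2\beta$ for every $i$. Thus $\|a-\bar a\|<3\beta$. Since $\|u_i-v\|<r_0$, it follows from (6) and the concavity of $m$ that

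$$\begin{aligned}m(v,\mu,a)&\ge m(v,\mu,\bar a)-6R\beta\\&\ge\sum_i\lambda_i\,m(v,\mu_{u_i},a_{u_i})-6R\beta\ \ge\ -\sigma-2Lr_0-6R\beta.\end{aligned}\tag{13}$$

(iv) *The new triple.* Define

$$V':=B(u_0,r),\qquad N':=\{\mu\in N:\Delta_\mu(u_0)\le6\kappa s+8Lr\}.$$

The set $N'$ is compact and convex. Each $\Delta_\mu$ is $4L$-Lipschitz on $B(u_0,2r)$. Hence, by (12), every multiplier constructed in (ii) belongs to $N'$. For $u\in V'$ and $\mu\in N'$, we also get

$$\Delta_\mu(u)\le6\kappa s+12Lr\le\tau s,$$

which is (9).

By (12), (13) and Step B with $\alpha=3\kappa s$, the triple $(V',N',\sigma')$ is admissible for

$$\sigma'=\sigma+2Lr_0+6R\beta+2Lr+\frac{6R\kappa}{\theta}\le\sigma+3Lr_0+12R\beta\le\sigma+\tau.$$

Finally, $2r<r_0\le\tau$ gives $\overline{V'}\subset V$ and $\operatorname{diam}V'\le\tau$. The claim is proved.

D - **Passage to the limit**

Let $V_0\subset U$ be nonempty and open. Let $(d_k)_{k\ge1}$ run through $W$, taking each value infinitely often. Start from $(V_0,M,0)$ and apply Step C successively, with $d=d_k$ and $\tau=2^{-k}\eta$. This produces nested admissible triples $(V_k,N_k,\sigma_k)$ with $\sigma_k\le\eta$.

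Since $X$ is complete, the sets $V_k$ have a common point $u$. As in (7), the sets

$$\{(\mu,a):\mu\in N_k,\ a\in\partial h_\mu(u),\ m(u,\mu,a)\ge-\eta\}$$

are compact. They are also nonempty and decreasing, so they have a common element $(\mu,a)$. By (9) and convexity,

$$0\le h_\mu'(u;d_k)+h_\mu'(u;-d_k)\le2^{-k}\eta,\quad\forall k\ge1.$$

Therefore all elements of $\partial h_\mu(u)$ agree on the dense set $W$, and $\partial h_\mu(u)=\{a\}$. This shows that $u\in V_0\cap D(R,\eta)$. ∎

The next example shows the averaging of Step C in its simplest form.

**Example 2** *Let $X=C=\mathbb R$, let $Y=C[-1,1]$ carry its usual order, and put $G=0$ and $H(x)(t)=|x-t|$. Evaluating $F(x)-F(0)$ at $t=x$ shows that $0$ is a weak local efficient solution of $(P_1)$. For $|u|<1$, the Dirac measure at $u$ is a multiplier for which $0\in\partial h_\mu(u)$, but $h_\mu$ has a kink at $u$. For small $s>0$, the average of the Dirac measures at $u-s$ and $u+s$ gives a function $h_\mu$ that is constant near $u$.*

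We can now answer the question raised in the introduction.

**Theorem 2** *Suppose that $X^*$ is separable and that $\bar x$ is an ε-weak local quasi-efficient solution of $(P)$. For every $\eta>0$, there are $(y^*,z^*)\in M$ and points $u\in X$, $x\in C$, both within distance $\eta$ of $\bar x$, such that*

$$\partial(y^*\circ H+z^*\circ H_1)(u)\subseteq\partial^r_{\langle y^*,\varepsilon\rangle+\eta}(y^*\circ G+z^*\circ G_1+\delta_C)(x),\tag{14}$$

$$-\eta\le\langle z^*,G_1(\bar x)-H_1(\bar x)\rangle\le0.\tag{15}$$

*Moreover, the left-hand side of (14) is a singleton.*

**Proof** Take $R$ and $L$ as in the preceding proof. We may assume that $\eta<\min\{1,R\}$. Put $\sigma:=\eta^2/(2L+1)$. By Theorem 1, there is $u\in D(R,\sigma)$ with $\|u-\bar x\|\le\sigma$. Let $\mu=(y^*,z^*)$ be the corresponding multiplier, and put $a:=\nabla h_\mu(u)$ and $\psi:=\ell(\cdot\,;u,\mu,a)$. Then

$$-\sigma\le\inf_{C_R}\psi\le\psi(\bar x)\le\langle z^*,F_1(\bar x)\rangle+2L\sigma\le2L\sigma.$$

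This proves (15). It also shows that $\psi(\bar x)\le\inf_{C_R}\psi+\eta^2$.

By the variational principle of Ekeland (1974), there is $x\in C_R$ with $\|x-\bar x\|\le\eta$ that minimizes $\psi+\eta\|\cdot-x\|$ on $C_R$. This function is convex and $\|x-\bar x\|<R$, so $x$ minimizes it on $C$. The triangle inequality now gives

$$g_\mu(x')-g_\mu(x)-\langle a,x'-x\rangle+\big(\langle y^*,\varepsilon\rangle+\eta\big)\|x'-x\|\ge0,\quad\forall x'\in C.$$

Since $\partial h_\mu(u)=\{a\}$, this is (14). ∎

The first consequence is a fuzzy form of (1) in which the quantifiers are interchanged.

**Corollary 1** *The multiplier and the points given by Theorem 2 satisfy*

$$y^*\circ T+z^*\circ T_1\in\partial^r_{\langle y^*,2\varepsilon\rangle+\eta}(y^*\circ G+z^*\circ G_1+\delta_C)(x)$$

*for all $T\in\partial^r_\varepsilon H(u)$ and all $T_1\in\partial H_1(u)$.*

**Proof** The functional on the left belongs to $\partial^r_{\langle y^*,\varepsilon\rangle}h_\mu(u)=\partial h_\mu(u)+\langle y^*,\varepsilon\rangle\mathbb B^*$. It remains to apply (14). ∎

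When $G$ and $G_1$ are smooth at an interior point of $C$, the two points can be merged. We then obtain the case $\alpha=0$ of (2), with a slightly larger tolerance, at a nearby point that need not be feasible.

**Corollary 2** *In the setting of Theorem 2, suppose that $\bar x\in\operatorname{int}C$ and that $G$ and $G_1$ are Fréchet differentiable at $\bar x$. Then one can take $x=u$.*

**Proof** Since $M$ is bounded, there is $r>0$ such that $B(\bar x,r)\subset C$ and

$$0\le g_\mu(v)-g_\mu(\bar x)-\langle\nabla g_\mu(\bar x),v-\bar x\rangle\le\eta r/3,\quad\forall v\in B(\bar x,2r),\ \forall\mu\in M.$$

Hence all subgradients of $g_\mu$ at points of $B(\bar x,r)$ lie within $\eta/3$ of $\nabla g_\mu(\bar x)$. Apply Theorem 2 with a tolerance smaller than $\min\{r,\eta/3\}$. Then

$$\partial h_\mu(u)\subseteq\partial g_\mu(x)+\big(\langle y^*,\varepsilon\rangle+\tfrac\eta3\big)\mathbb B^*\subseteq\partial g_\mu(u)+\big(\langle y^*,\varepsilon\rangle+\eta\big)\mathbb B^*.\qquad∎$$

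## 4. Sufficient optimality conditions

The condition in Theorem 1 is also sufficient under the following constraint qualification, which is automatic for $(P_1)$.

(CQ) Every feasible point near $\bar x$ is a limit of points $x\in C$ with $F_1(x)\in-\operatorname{int}K_Z$.

**Theorem 3** *Let $\bar x\in\Omega$ satisfy (CQ), and let $\varepsilon\in K_Y$. Suppose that, for some $R>0$, the set $D(R,\eta)$ is dense in $B(\bar x,R)$ for every $\eta>0$. Then $\bar x$ is an ε-weak local quasi-efficient solution of $(P)$.*

**Proof** Choose an open ball $U\subset B(\bar x,R)$ around $\bar x$ on which (CQ) applies and all $h_\mu$ are $L$-Lipschitz. Suppose that (3) fails at a point of $\Omega\cap U$. By (CQ) and continuity, it also fails at a point $x\in C\cap U$ with $F_1(x)\in-\operatorname{int}K_Z$. By (4), there is $c>0$ such that

$$g_\mu(x)-h_\mu(x)+\langle y^*,\varepsilon\rangle\|x-\bar x\|-\langle y^*,F(\bar x)\rangle\le-c,\quad\forall\mu\in M.$$

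Take $0<\eta<c/(2L+1)$ and $u\in D(R,\eta)\cap U$ with $\|u-x\|\le\eta$. For the multiplier $\mu$ associated with $u$, we obtain

$$\ell\big(x;u,\mu,\nabla h_\mu(u)\big)\le-c+2L\eta<-\eta.$$

This contradicts (5). ∎

Theorems 1 and 3 together give a characterization that uses only gradients of the subtracted part.

**Corollary 3** *Suppose that $X^*$ is separable and that $\bar x\in\Omega$ satisfies (CQ). Then $\bar x$ is an ε-weak local quasi-efficient solution of $(P)$ if and only if there is $R>0$ such that $D(R,\eta)$ is dense in $B(\bar x,R)$ for every $\eta>0$.*

## 5. The role of the decision space

Mazur's theorem holds in every separable Banach space, so one might expect the same of Theorem 2. This is false. For rationals $0\le p<q\le1$, let $\varphi_{p,q}\in C[0,1]$ be equal to $-1$ on $[0,p]$, equal to $1$ on $[q,1]$, and affine on $[p,q]$.

**Theorem 4** *Suppose that there are a bounded linear operator $Q:X\to C[0,1]$ and $b>0$ such that every $\varphi_{p,q}$ is the image of a vector of norm at most $b$. Then there is a problem $(P_1)$ with $C=X$, $G=0$ and Lipschitz $H$, which has a weak local efficient solution and satisfies*

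$$\sup\{\|a\|:a\in\partial h_\mu(u)\}\ge1/b,\quad\forall u\in X,\ \forall\mu\in M.\tag{16}$$

*In particular, for $\varepsilon=0_Y$ and $\eta<1/b$, inclusion (14) holds for no multiplier and no pair of points.*

**Proof** Write $x(t)$ for $(Qx)(t)$. Let $I:=[\frac14,\frac34]$ and let $Y:=C(I)$ carry its usual order, with $e\equiv1$. Then $M$ is the set of Borel probability measures on $I$. Define

$$H(x)(t):=2\max_{1/4\le s\le t}x(s)^+-x(t),\quad t\in I.$$

This map is Lipschitz and $K_Y$-convex, and $H(x)(t)\ge|x(t)|\ge0$.

Choose $\bar x$ with $Q\bar x=\varphi_{1/4,3/4}$. If $x$ is close to $\bar x$, then $x(\frac14)<0<x(\frac34)$. At the first zero $t$ of $x$ in $I$, we have $H(x)(t)=0$, and so $(F(x)-F(\bar x))(t)\ge0$. Thus $\bar x$ is a weak local efficient solution.

Now fix $u\in X$ and $\mu\in M$. We distinguish two cases.

- Suppose that $u(t)<0$ on $I$. Take $w$ with $Qw=\varphi_{3/4,1}$ and $\|w\|\le b$. Then $H(u+\lambda w)\ge H(u)+\lambda$ on $I$ for all $\lambda>0$. Hence $h_\mu'(u;w)\ge1$.

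- Otherwise, let $t_0$ be the first point of $I$ with $u(t_0)\ge0$. Take rationals $0\le p<q\le t_0$, and $w$ with $Qw=\varphi_{p,q}$ and $\|w\|\le b$. For $t<t_0$ we have $H(u)(t)=-u(t)$, so that
$$H(u+\lambda w)(t)\ge H(u)(t)-\lambda w(t).$$
For $t\ge t_0$, the maximum of $u$ on $[\frac14,t]$ is nonnegative and is attained in $[t_0,t]$, where $w=1$. Therefore
$$H(u+\lambda w)(t)\ge H(u)(t)+\lambda.$$
Integration gives $h_\mu'(u;w)\ge1-2\mu(I\,\cap\,]p,t_0[)$, and the right-hand side tends to $1$ as $p\uparrow t_0$.

In both cases, (16) follows. Finally, the right-hand side of (14) equals $\eta\mathbb B^*$. ∎

**Corollary 4** *The conclusion of Theorem 2 fails, for some problem $(P_1)$, on every separable Banach space containing an isomorphic copy of $\ell_1$. It also fails on the James function space $JF$, which is separable and contains no such copy.*

**Proof** A separable Banach space containing $\ell_1$ has $C[0,1]$ as a quotient (Pełczyński, 1968). By the open mapping theorem, Theorem 4 applies to it.

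The space $JF$ is the completion of the step functions on $[0,1]$ under the norm

$$\|f\|=\sup\Big(\sum_i\Big|\int_{t_{i-1}}^{t_i}f\,\Big|^2\Big)^{1/2},$$

where the supremum runs over all partitions of $[0,1]$. It contains no copy of $\ell_1$ (Lindenstrauss and Stegall, 1975). The operator $(Qf)(t):=\int_0^tf-\int_t^1f$ extends to a bounded operator from $JF$ to $C[0,1]$. It maps the unit vector $\mathbf 1_{[p,q]}/(q-p)$ to $\varphi_{p,q}$, so Theorem 4 applies again. ∎

A separable Banach lattice that does not contain $\ell_1$ has separable dual; see Ghoussoub and Saab (1981) and Meyer-Nieberg (1991, Section 5.4). For this class, Theorem 2 and Corollary 4 therefore give a complete answer.

**Corollary 5** *Let $X$ be a separable Banach lattice. The conclusion of Theorem 2 holds for all problems $(P)$ on $X$ and all their ε-weak local quasi-efficient solutions if and only if $X^*$ is separable.*

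The last example shows that the Asplund property alone does not suffice. It also shows that Theorem 2 cannot be obtained from a rule involving Fréchet derivatives.

**Example 3** Let $\Gamma$ be an infinite set, $X=C=c_0(\Gamma)$ and $\Sigma=\{-1,1\}^\Gamma$. Let $Y=C(\Sigma)$ carry its usual order, with $e\equiv1$. Put $G=0$ and

$$H(x)(\omega):=\sup_{\gamma\in\Gamma}\omega_\gamma x_\gamma.$$

The map $H$ is $K_Y$-convex, nonnegative and $1$-Lipschitz. Its values are continuous functions, as one sees by approximating $x$ by finitely supported vectors. We have $H(x)(\omega)=0$ whenever $\omega$ has signs opposite to those of $x$. Hence $0$ is a weak efficient solution of $(P_1)$.

We claim that, if $u$ vanishes on a countably infinite set $J$, then

$$\sup\{\|a\|:a\in\partial h_\mu(u)\}=1,\quad\forall\mu\in M.\tag{17}$$

Choose $\xi\in\Sigma$ equal to the sign of $u$ on its support and such that $\mu\{\omega:\omega=-\xi\text{ on }J\}=0$. This is possible because the uncountably many choices of $\xi$ on $J$ give disjoint sets.

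For $\mu$-almost every $\omega$, the supremum defining $H(u)(\omega)$ is attained at an index $\gamma\in J\cup\operatorname{supp}u$ with $\omega_\gamma=\xi_\gamma$. Indeed, such an index lies in $\operatorname{supp}u$ if $H(u)(\omega)>0$, and can be found in $J$ otherwise.

Let finite sets $A_k$ increase to $J\cup\operatorname{supp}u$. Let $\Sigma_k$ be the closed set of those $\omega$ that have such an index in $A_k$. For $w_k:=\xi\mathbf 1_{A_k}$, we get

$$h_\mu'(u;w_k)\ge2\mu(\Sigma_k)-1\longrightarrow1,$$

which proves (17). There are two consequences for $\varepsilon=0_Y$ and $\eta<1$.

- If $\Gamma$ is uncountable, then (17) holds at every $u$. Thus (14) always fails, although $c_0(\Gamma)$ is an Asplund space.

- If $\Gamma=\mathbb N$, then Theorem 2 applies. However, (17) holds at all finitely supported points $u'$, and $\partial h_\mu(u')\subseteq\partial_{2\|u-u'\|}h_\mu(u)$. Consequently,
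$$\partial_\alpha h_\mu(u)\not\subseteq\eta\mathbb B^*=\partial_\alpha\big(\eta\|\cdot-x\|\big)(x)$$
for all $u,x\in X$, all $\mu\in M$ and all $\alpha>0$. So the value $\alpha=0$ is the only one for which (2) is necessary in fuzzy form. Likewise, the subdifferential is norm continuous at points of Fréchet differentiability, so every Fréchet derivative of $h_\mu$ has norm $1$. The Gâteaux derivative provided by Theorem 2 is therefore not a Fréchet derivative.

## 6. Conclusion

On a decision space with separable dual, every ε-weak local quasi-efficient solution of a continuous D.C. vector problem satisfies a fuzzy multiplier rule in which the multiplier does not depend on the subgradient. The error is small in norm, and the image spaces are arbitrary Banach spaces ordered by cones with nonempty interiors. Under (CQ), the underlying density statement characterizes quasi-efficiency. For separable Banach lattices, separability of the dual is also necessary for the rule.

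Two questions are not settled here. We have not determined whether the rule holds on those separable spaces with nonseparable dual to which Theorem 4 does not apply. We also do not know whether the two points in Theorem 2 can always be taken equal without the assumptions of Corollary 2.
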